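# Long-horizon optimal vaccination for a closed reaction-diffusion SIR model with ABC or Caputo fractional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal vaccination over a long horizon $T$ for a reaction-diffusion SIR model without births or deaths. The cost is quadratic, and the time derivative is of Atangana–Baleanu–Caputo (ABC) or Caputo type, of order $\alpha\in(0,1)$. We prove that, for $1\ll t\ll T$, every optimal control is asymptotically uniform in space and comparable to the memory kernel $k(t)\asymp t^{-\alpha}$. When an explicit scalar equation has a single root, the control is asymptotic to $v\,k(t)$, with $v$ determined by that root, and nearly optimal controls obey the same law in the mean. The root is unique for constant rates in a convex planar domain, and for heterogeneous rates when the weight of the control is large or small. The order enters the equation only through $\Gamma(2\alpha)\Gamma(1-\alpha)/\Gamma(\alpha)$. The optimal cost is of order $T^{1-2\alpha}$, $\ln T$ or $1$ according as $\alpha$ is below, equal to or above $1/2$. The results require no smallness of the data, only solvability of the state system. We prove solvability in general for the Caputo derivative, and under either of two explicit conditions for the ABC derivative.

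## 1. Introduction

Fractional time derivatives are widely used to put memory into epidemic models. Two common choices are the Caputo derivative and the ABC derivative [2], whose kernel is a Mittag-Leffler function. Simulations show that the order has a strong influence on the course of an outbreak [3]. It is natural to ask how it should influence the response.

Optimal vaccination for a diffusive SIR model of integer order is studied in [4]. Sidi Ammi, Tahiri and Torres [1] formulated the ABC version in order to understand how memory affects the strategy and its cost. They wrote down an optimality system and solved it numerically for three orders. Later works treat the Caputo–Fabrizio derivative [5], the Caputo derivative with nonlinear diffusion [6], and fractional diffusion in space [7]. In these papers the horizon is fixed, and the control is expressed through an unknown adjoint state. To our knowledge, no theorem describes the solutions of such a time-fractional optimality system.

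For integer-order problems, long horizons are the subject of turnpike theory: under suitable hypotheses, optimal trajectories spend most of their time near an optimal steady state [8, 9, 10]. A linear version with the fractional Laplacian is given in [11]. That theory does not apply here. The dynamics is not Markovian, and all constant disease-free states have zero cost, so the steady problem selects none of them.

In this work we take the model and the running cost of [1], with no births or deaths, and allow the rates to depend on space. We show that there is a self-similar turnpike. It is governed by the equation

$$
s\,h(s)=\theta\,v(s)\big(\omega_\alpha+\zeta'(s)+v(s)\big),\qquad 
\omega_\alpha=\frac{\Gamma(2\alpha)\Gamma(1-\alpha)}{\Gamma(\alpha)}. \tag{1}
$$

Here $\theta$ is the weight of the control. The functions $h,\zeta,v$ do not depend on $\alpha$, and are computed from the solution $j_s$ of a linear elliptic problem. If (1) has a single root $\sigma$, then every optimal control and its state satisfy

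$$
u(t,x)\sim v(\sigma)\,k(t),\qquad S(t,x)\to\sigma,\qquad I(t,x)\sim j_\sigma(x)\,k(t)\qquad(1\ll t\ll T),
$$

where $k$ is the kernel of the derivative (Theorem 7.1). The best schedule is thus asymptotically a multiple of the memory kernel. It treats all places alike, even when the infection stays unevenly distributed. If (1) has several roots, the susceptibles stay asymptotically between the extreme ones, and the control is still asymptotically uniform and comparable to $k$.

The proof follows the scheme of a priori bounds, rescaling and a Liouville theorem, familiar from elliptic equations [12]. The optimality system has no comparison principle, so each step needs its own argument. We first show that the epidemic becomes subcritical after a time independent of the control. We then bound the adjoint state uniformly in the control and the horizon. Finally, we find a maximum principle for the nonlinear limit system. It rests on the classical fact that the backward and forward derivatives compose to a fractional Laplacian in time.

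Section 2 collects the tools, and Section 3 formulates the problem. Existence and bounds for the state are proved in Section 4, and optimality conditions in Section 5. Section 6 analyzes the limit system. The main results are in Section 7, followed by an example in Section 8 and conclusions in Section 9.

## 2. Preliminary results

Throughout, $\alpha\in(0,1)$ and $k_0(t)=t^{-\alpha}/\Gamma(1-\alpha)$. The set $\Omega\subset\mathbb R^N$ is a smooth bounded domain or a rectangle, $Q_T=(0,T)\times\Omega$, and $\bar f$ is the mean of $f$ over $\Omega$. Inequalities between functions hold almost everywhere. The Mittag-Leffler function satisfies $E_\alpha(-bt^\alpha)\sim k_0(t)/b$ as $t\to\infty$, for $b>0$.

**Definition 2.1.** We set $D_t^\alpha y=\frac{d}{dt}\,k*(y-y_0)$, where

$$
k(t)=\frac{B(\alpha)}{1-\alpha}E_\alpha\Big(-\frac{\alpha t^\alpha}{1-\alpha}\Big)\quad\text{(ABC)},\qquad k=k_0\quad\text{(Caputo)},
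$$

and $B(\alpha)=1-\alpha+\alpha/\Gamma(\alpha)$. The associated integral is convolution with the measure

$$
l=l_0\delta_0+\frac{t^{\alpha-1}}{\kappa\,\Gamma(\alpha)}\,dt .
$$

Here $(l_0,\kappa)=\big(\frac{1-\alpha}{B(\alpha)},\frac{B(\alpha)}{\alpha}\big)$ in the ABC case, and $(l_0,\kappa)=(0,1)$ in the Caputo case.

In both cases $l*k=1$, the kernel $k$ is positive, continuous and decreasing, $k\le Ck_0$, and $k\sim\kappa k_0$ at infinity.

Put $\mathcal Dy=\frac d{dt}(k*y)$, so that $D_t^\alpha y=\mathcal Dy-ky_0$ and $\mathcal D1=k$. For $y,f\in L^1(0,T;L^2(\Omega))$ and bounded $c$, the equation $(\mathcal D-\lambda\Delta+c)y=f$ means

$$
(y,\varphi)=l*\big[(y,\lambda\Delta\varphi)+(f-cy,\varphi)\big]\quad\text{for all }\varphi\in H^2(\Omega)\text{ with }\partial_\nu\varphi=0 .
$$

A differential inequality is an inequality for the right-hand side $f$. For the ABC derivative this formulation allows a jump at $t=0$, which cannot be avoided for general data [13].

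We use the standard subordination formula [14]. The reciprocal of the Laplace transform of $l$ is the Bernstein function $\phi(z)=\kappa z^\alpha/(1+\kappa l_0z^\alpha)$. Hence there are probability measures $\mu_\xi$ on $[0,\infty)$ with Laplace transforms $e^{-\xi\phi}$. Let $\rho_b=\int_0^\infty e^{-b\xi}\mu_\xi\,d\xi$. Then $\rho_0=l$. For $b>0$ the measure $\rho_b$ has mass $1/b$, and Laplace transforms give

$$
\rho_b*k=\frac1{1+bl_0}E_\alpha\Big(-\frac{b\,t^\alpha}{\kappa(1+bl_0)}\Big)\le C_b\min(1,k),\qquad \rho_b*k\sim k/b\quad(t\to\infty). \tag{2}
$$

Let $A=-\lambda\Delta+c_0(x)$, with $c_0$ bounded and Neumann conditions, have nonnegative spectrum. The unique solution of $(\mathcal D+A)y=f$ is

$$
G_Af=\int_0^\infty e^{-\xi A}(\mu_\xi*f)\,d\xi . \tag{3}
$$

This is checked on the eigenfunctions of $A$, using $(\delta_0+bl)*\rho_b=l$ and $(\delta_0-b\rho_b)*(\delta_0+bl)=\delta_0$.

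**Lemma 2.2.** *If $0\le c\in L^\infty(Q_T)$, then $(\mathcal D+A+c)y=f$ has a unique solution. The map $f\mapsto y$ is linear and causal, and $0\le y\le G_Af$ when $f\ge0$.*

*Proof.* For $b>\|c\|_\infty$ the equation reads $y=G_{A+b}(f+(b-c)y)$. The right side preserves order. It is a contraction of ratio $b/(b+\phi(1))$ in $L^1(e^{-t}dt;L^2)$. If $f\ge0$, then $y\ge0$, and so $y=G_A(f-cy)\le G_Af$. ∎

A star denotes the backward version of an operator, obtained by the reflection $t\mapsto T-t$. By the Neumann series in this proof, the solution operators of $\mathcal D+A+c$ and $\mathcal D^*+A+c$ are adjoint in $L^2(Q_T)$.

For the limit problem, we extend functions on $(0,\infty)$ by zero and put

$$
\mathcal I_\pm f(\tau)=\frac1{\Gamma(\alpha)}\int_0^\infty \xi^{\alpha-1}f(\tau\mp\xi)\,d\xi,\qquad 
D_\pm y(\tau)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{y(\tau)-y(\tau\mp\xi)}{\xi^{1+\alpha}}\,d\xi .
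$$

We apply $\mathcal I_+$ to functions with $|f|\le Ck_0$, and $\mathcal I_-$ to functions with $|f|\le Ck_0^2$. For fixed $C$, the images are equicontinuous on compact subsets of $(0,\infty)$. The operators $\mathcal I_\pm$ raise local Hölder regularity by any amount less than $\alpha$, and $D_\pm\mathcal I_\pm f=f$ for locally Hölder $f$ [15]. Euler's Beta integral gives

$$
\mathcal I_+k_0=1,\qquad D_+1=k_0,\qquad D_-k_0=\omega_\alpha k_0^2 . \tag{4}
$$

If $y\ge0$ and $y(1)=0$, then clearly $D_\pm y(1)\le0$. The composition has the same property.

**Lemma 2.3.** *Let $y=\mathcal I_+f$, where $f$ is smooth on $(0,\infty)$ and $|f|\le Ck_0$. If $y\ge0$ and $y(1)=0$, then $D_-D_+y(1)\le0$.*

*Proof.* Let $\varphi\in C_c^\infty(0,\infty)$ and $\chi=(-\partial^2)^\alpha\varphi$. Then $\chi=O((1+|\tau|)^{-1-2\alpha})$. The Wiener–Hopf factorization $|\xi|^{2\alpha}=(i\xi)^\alpha(-i\xi)^\alpha$ gives $\mathcal I_-\chi=D_+\varphi$. Since $\mathcal I_+|f|$ is bounded, Fubini's theorem yields

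$$
\int\varphi\,D_-f=\int f\,D_+\varphi=\int f\,\mathcal I_-\chi=\int y\chi .
$$

Thus $D_-f=(-\partial^2)^\alpha y$ on $(0,\infty)$. At $\tau=1$, this is a positive multiple of $-\int_0^\infty(y(1+\xi)+y(1-\xi))\,\xi^{-1-2\alpha}d\xi\le0$. ∎

## 3. Model formulation

Let $\lambda_1,\lambda_2,\lambda_3>0$. Let $\beta,r\in L^\infty(\Omega)$ have positive lower bounds, and let $S_0,I_0\in L^\infty(\Omega)$ be nonnegative and nonzero. The model is

$$
\begin{aligned}
D_t^\alpha S&=\lambda_1\Delta S-\beta SI-uS,\\
D_t^\alpha I&=\lambda_2\Delta I+\beta SI-rI,\\
D_t^\alpha R&=\lambda_3\Delta R+rI+uS,
\end{aligned} \tag{5}
$$

with Neumann conditions. The last equation decouples and is omitted from now on.

**Definition 3.1.** A triple $(u,S,I)\in L^\infty(Q_T)^3$ is *admissible* if $0\le u\le1$, $S,I\ge0$, and the first two equations of (5) hold. Its cost, and the optimal cost, are

$$
J_T=\|I\|_{L^2(Q_T)}^2+\theta\|u\|^2_{L^2(Q_T)},\qquad V(T)=\inf J_T ,
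$$

where $\theta>0$. A triple is *optimal* if it attains $V(T)$.

We do not assume that the control determines the state uniquely. The cost in [1] also has a terminal term, which is treated in Remark 7.3. Constants below depend on the data, including $\alpha$ and $\theta$, but not on $T$ or on the triple, unless we say so.

Put $A_s=-\lambda_2\Delta+r-s\beta$. Let $s_c>0$ be the value at which its principal eigenvalue vanishes, that is, the herd immunity threshold. The eigenfunction $\varphi_c$ is bounded above and below by positive constants. Hence $A_0^{-1}\beta$ has spectral radius $1/s_c$ on $L^\infty(\Omega)$. With $m_0=\overline{S_0}$, define for $0\le s<s_c$

$$
j_s=A_s^{-1}I_0=\sum_{i\ge0}(sA_0^{-1}\beta)^iA_0^{-1}I_0,\qquad 
\zeta(s)=s\,\overline{\beta j_s},\qquad h(s)=\overline{j_s\,\partial_sj_s},
$$

and, for $s>0$,

$$
v(s)=\frac{m_0-s-\zeta(s)}{s}.
$$

The functions $\zeta(s)/s$ and $h(s)$ are power series with positive coefficients. The identity $(s_c-s)\overline{\beta j_s\varphi_c}=\overline{I_0\varphi_c}$ shows that $\zeta\to\infty$ at $s_c$. So $v$ decreases strictly and has one zero $s_*\in(0,s_c)$.

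By a *root of (1)* we mean a zero in $(0,s_*)$ of

$$
H(s)=s\,h(s)-\theta v(s)\big(\omega_\alpha+\zeta'(s)+v(s)\big).
$$

Since $H(0+)=-\infty$ and $H(s_*)>0$, there are a smallest root $\sigma_-$ and a largest root $\sigma_+$.

**Proposition 3.2.** *Equation (1) has a single root $\sigma$ in each of these cases:*

*(a) $\beta$ and $r$ are constant, $\Omega$ is convex and $N\le2$;*

*(b) $\beta$, $r$ and $I_0$ are constant;*

*(c) $\theta$ is sufficiently large or sufficiently small.*

*In cases (a) and (b), $\sigma$ increases strictly with $\alpha$, and $v(\sigma)$ decreases strictly, with limit $0$ as $\alpha\to1$.*

*Proof.* Equation (1) says that $1/\theta$ equals

$$
\Theta(s)=\frac{v}{s}\Big(\frac{\omega_\alpha+v}{h}+\frac{\zeta'}h\Big).
$$

The function $\Theta$ is positive on $(0,s_*)$, with a pole at $0$ and a simple zero at $s_*$. It is therefore strictly decreasing near both ends, which proves (c).

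For constant rates, put $y=r-\beta s$ and $Z(t)=t\,\overline{I_0e^{t\lambda_2\Delta}I_0}$. Then

$$
y^2\zeta'=\beta r\overline{I_0},\qquad 
y^2h=\beta y^2\,\overline{I_0(y-\lambda_2\Delta)^{-3}I_0}=\frac\beta2\int_0^\infty\xi e^{-\xi}Z(\xi/y)\,d\xi .
$$

In case (b), $Z$ is increasing. In case (a) we use the Li–Yau inequality [16, Theorem 1.1]: positive solutions of the Neumann heat equation in a convex domain satisfy $\partial_tw\ge-Nw/(2t)$. Rectangles are covered by reflection. For $N\le2$ it follows that $Z$ is nondecreasing. In both cases $\zeta'/h$ is nonincreasing in $s$, so $\Theta$ decreases strictly.

Finally, the duplication formula gives $\omega_\alpha=2^{2\alpha-1}\pi^{-1/2}\Gamma(\alpha+\frac12)\Gamma(1-\alpha)$. Thus $\ln\omega_\alpha$ is strictly convex, with zero derivative at $\alpha=0$. So $\omega_\alpha$ increases from $1/2$ to $\infty$, and the last assertion follows. ∎

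Fix $s_1\in(s_*,s_c)$. Write $G_s=G_{A_s}$, $K_b=G_{-\lambda_1\Delta+b}$ and $P_\xi=e^{\xi\lambda_1\Delta}$. We use two standard facts about these semigroups. First, there is $a>0$ such that

$$
\|e^{-\xi A_s}\|_{L^\nu\to L^\nu}\le Ce^{-a\xi}\quad(0\le s\le s_1,\ 1\le\nu\le\infty),\qquad \|P_\xi f-\bar f\|_\infty\le Ce^{-a\xi}\|f\|_\infty .
$$

Second, their kernels are bounded above and below by positive constants when $\xi$ lies in a compact subset of $(0,\infty)$. By (3), for $0\le s\le s_1$,

$$
\|G_sf\|_\nu\le C\rho_a*\|f\|_\nu,\qquad \|K_0f-l*\bar f\|_\infty\le C\rho_a*\|f\|_\infty . \tag{6}
$$

## 4. Existence of solution and uniform bounds

**Proposition 4.1.** *Admissible triples exist for every $T$ in the Caputo case. They exist in the ABC case if either*

$$
2\|\beta\|_\infty\|S_0\|_\infty<\frac{B(\alpha)}{1-\alpha}+\inf r,
$$

*or $\lambda_1=\lambda_2$ and $r\le1$.*

The first condition holds for any data when $\alpha$ is close to $1$. The second holds for the diffusion and recovery rates simulated in [1].

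*Proof.* Put $\Lambda=\|\beta\|_\infty\|S_0\|_\infty$. In the first two cases, choose $z>0$ with $2\Lambda<\phi(z)+\inf r$, and take $u=0$. For bounded $\iota\ge0$, solve $(\mathcal D-\lambda_1\Delta+\beta\iota)S=kS_0$ and set $F[\iota]=\beta S\iota$. By Lemma 2.2, $0\le S\le\|S_0\|_\infty$.

For two inputs we have $|S_1-S_2|\le w$, where

$$
(\mathcal D-\lambda_1\Delta+\beta\iota_1)w=\Lambda|\iota_1-\iota_2| .
$$

Since $\int_0^t\mathcal D\bar w=k*\bar w\ge0$, we have $\int_0^Te^{-zt}\mathcal D\bar w\,dt\ge0$. So $\|\beta\iota_1w\|\le\Lambda\|\iota_1-\iota_2\|$ in $L^1(Q_T,e^{-zt})$, and $F$ is $2\Lambda$-Lipschitz in that norm.

The norm of $G_0$ in the weighted $L^1$ and $L^\infty$ spaces is at most $1/(\phi(z)+\inf r)$. Hence $\iota\mapsto G_0(kI_0+F[\iota])$ is a contraction of $\{0\le\iota\le Ce^{zt}\}$ for large $C$. Its fixed point gives a solution.

In the last case take $u=r$, $P=G_0(k(S_0+I_0))$ and $b=\|\beta P\|_\infty$. The map

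$$
I\mapsto G_{A_0+b}\big(kI_0+\beta(P-I)I+bI\big)
$$

is increasing and preserves $\{0\le I\le P\}$. Monotone iteration gives a fixed point, and we set $S=P-I$. ∎

The next theorem shows that the epidemic becomes strictly subcritical, uniformly in the control.

**Theorem 4.2.** *For each $\varepsilon>0$ there is $T_\varepsilon$ with the following property. If $S,I\ge0$ are bounded on some $Q_T$ and*

$$
(\mathcal D-\lambda_1\Delta)S\le kS_0-\beta SI,\qquad(\mathcal D+A_0)I\ge kI_0+\beta\min(S,s_1)I, \tag{7}
$$

*then $S\le s_*+\varepsilon$ for $t\ge T_\varepsilon$.*

*Proof.* By comparison, $S\le\|S_0\|_\infty$. Below, $o(1)$ denotes a bounded function of $t$ that tends to zero and does not depend on the pair $(S,I)$. Let $\Sigma\ge0$ be the least number such that $S\le\Sigma+o(1)$ for all pairs. Suppose that $\Sigma>s_*$.

Put $d=\Sigma-S\ge-o(1)$. Then

$$
(\mathcal D-\lambda_1\Delta)d\ge k(\Sigma-S_0)+\beta SI\ge-Ck . \tag{8}
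$$

Adding $ad$ to both sides and using (2), we get

$$
d\ge aK_ad^+-o(1),\qquad\text{hence}\qquad\bar d\ge a\rho_a*\overline{d^+}-o(1). \tag{9}
$$

Let $s=\min(\Sigma,s_1)$ and $g=(s-S)^+\le d^+$. By (7), $(\mathcal D+A_s+\beta g)I\ge kI_0$. Let $Y$ solve $(\mathcal D+A_s+\beta g)Y=I_0$. Since $k$ decreases, Lemma 2.2 gives $I\ge k(t_1)Y$ on $(0,t_1)$ for each $t_1$. Therefore $I\ge kY$.

Also $0\le Y\le j_s$ and $Y=G_s(I_0-\beta gY)$. By (6),

$$
\overline{j_s-Y}\le o(1)+C\rho_a*\overline{d^+}.
$$

Together with (9) and $\overline{d^+}\le\bar d+o(1)$, this gives

$$
\overline{\beta SI}\ge k\,\overline{\beta(s-g)Y}\ge k\big[\zeta(s)-C_0\bar d-o(1)\big].
$$

Set $\delta=(\Sigma+\zeta(s)-m_0)/(2+2C_0)$, which is positive because $\Sigma\ge s>s_*$. Let $z=\bar d-\delta$. Taking means in (8), we find $\mathcal Dz+C_0kz\ge0$ after some fixed time $t_0$, and $\mathcal Dz\ge-Ck$ before it. Lemma 2.2, with $c=C_0k\mathbf 1_{t>t_0}$, yields

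$$
z\ge-C\,l*(k\mathbf 1_{t<t_0})=-o(1).
$$

Thus $\bar d\ge\delta-o(1)$. The kernel of $P_\xi$ is bounded below for $1\le\xi\le2$, so (9) now gives $d\ge c\delta-o(1)$ with $c>0$. This contradicts the minimality of $\Sigma$. ∎

Fix $T_1\ge1$ such that (7) implies $S\le s_1$ for $t\ge T_1$.

**Corollary 4.3.** *Every admissible triple satisfies $S\le\|S_0\|_\infty$ and $I\le C\min(1,k)$.*

*Proof.* Admissible triples satisfy (7). Adding the means of the two equations gives $\bar I\le m_0+\overline{I_0}$. In $I=G_0(kI_0+\beta SI)$, split the integral (3) at $\xi=\varepsilon$, and use the $L^1$–$L^\infty$ bound of the semigroup for $\xi>\varepsilon$. This gives

$$
\|I\|_{L^\infty(Q_T)}\le C\varepsilon\|I\|_{L^\infty(Q_T)}+C_\varepsilon ,
$$

so $I\le C$. Next,

$$
\big(\mathcal D+A_{s_1}+\beta(s_1-S)^+\big)I=f,\qquad f:=kI_0+\beta(S-s_1)^+I . \tag{10}
$$

The last term of $f$ is bounded and vanishes after $T_1$. Hence $f\le Ck$, and $I\le G_{s_1}f\le C_1k$ by (2) and (6). ∎

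After a fixed time, the control can be changed freely.

**Lemma 4.4.** *For every sufficiently large $T_0\ge T_1$ the following holds. Let $(u,S,I)$ be admissible on $Q_{T_0}$, and let $T>T_0$. Each extension $\tilde u$ of $u$ to $Q_T$ with $0\le\tilde u\le1$ determines a unique admissible extension $(\tilde u,\tilde S,\tilde I)$. The map $\tilde u\mapsto(\tilde S,\tilde I)$ is Lipschitz in $L^2(Q_T)$ and in $L^\infty(Q_T)$, with constants depending on $T$.*

*Proof.* Extend $f$ in (10) by $kI_0$. Let $\iota$ equal $I$ before $T_0$ and satisfy $0\le\iota\le C_1k$ afterwards. Solve successively

$$
(\mathcal D-\lambda_1\Delta+\beta\iota+\tilde u)\tilde S=kS_0,\qquad\big(\mathcal D+A_{s_1}+\beta(s_1-\tilde S)^+\big)\tilde I=f .
$$

By Lemma 2.2, $(\tilde S,\tilde I)=(S,I)$ before $T_0$, and $0\le\tilde I\le C_1k$. For two choices of $(\iota,\tilde u)$, the differences satisfy

$$
|\delta\tilde S|\le CK_0(|\delta\iota|+|\delta\tilde u|),\qquad|\delta\tilde I|\le Ck(T_0)\,G_{s_1}|\delta\tilde S| .
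$$

With the weight $e^{-t}$, the operators $K_0$ and $G_{s_1}$ are bounded on $L^2$ and $L^\infty$, uniformly in $T$. So $\iota\mapsto\tilde I$ is a contraction for large $T_0$, and its fixed point is Lipschitz in $\tilde u$.

The fixed point satisfies (7). Hence $\tilde S\le s_1$ after $T_1$, and (5) holds. Conversely, every admissible extension is a fixed point, by (10). ∎

## 5. Necessary optimality conditions

For an admissible triple, the adjoint system on $(T_0,T)\times\Omega$ is

$$
(\mathcal D^*-\lambda_1\Delta+\beta I+u)\,p=\beta Iq,\qquad(\mathcal D^*+A_0-\beta S)\,q=I-\beta Sp . \tag{11}
$$

There $S\le s_1$ and $I\le C_1k(T_0)$. For large $T_0$, the contraction argument of Lemma 4.4, run backward, gives a unique bounded solution.

**Definition 5.1.** Let $\Pi$ be the projection onto $[0,1]$. An admissible triple is an *$\varepsilon$-extremal* if $|u-\Pi(Sp/\theta)|\le\varepsilon k$ on $(T_0,T)\times\Omega$.

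**Theorem 5.2.** *Every optimal triple is a $0$-extremal. If an admissible triple $(u,S,I)$ has cost at most $V(T)+\eta$, and $\varepsilon>0$, then there is an $\varepsilon$-extremal $(\tilde u,\tilde S,\tilde I)$ of no larger cost such that*

$$
\int_{Q_T}k\,|u-\tilde u|\le\frac{\eta}{2\theta\varepsilon}.
$$

*Proof.* Freeze the triple on $(0,T_0)$. By Lemma 4.4, $J_T$ is then a function of the control on $(T_0,T)$.

Replace $u$ by an admissible control $u+\gamma w$, with state $(S+\gamma y_1,I+\gamma y_2)$. The functions $y_1,y_2$ stay bounded as $\gamma\downarrow0$, and

$$
(\mathcal D-\lambda_1\Delta+\beta I+u)y_1=-\beta Sy_2-Sw+O(\gamma),\qquad(\mathcal D+A_0-\beta S)y_2=\beta Iy_1+O(\gamma).
$$

Duality with (11) gives

$$
\int Iy_2=\int(\beta Iq\,y_1+\beta Sp\,y_2)+O(\gamma)=-\int Spw+O(\gamma).
$$

So the derivative of $J_T$ in the direction $w$ is $2\int(\theta u-Sp)w$.

The controls form a complete metric space for $\operatorname{dist}(u,u')=\int k|u-u'|$, and $J_T$ is continuous on it. Ekeland's principle [17] provides $\tilde u$ that minimizes $J_T+2\theta\varepsilon\operatorname{dist}(\cdot,\tilde u)$ and satisfies

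$$
J_T(\tilde u)+2\theta\varepsilon\operatorname{dist}(u,\tilde u)\le J_T(u).
$$

This gives the stated bound. For an optimal triple, take $\varepsilon=0$ and $\tilde u=u$ instead.

With $z=\tilde S\tilde p/\theta$, every admissible direction satisfies $\int[(\tilde u-z)w+\varepsilon k|w|]\ge0$. Take $w=\Pi z-\tilde u$ on the set where $|\Pi z-\tilde u|>\varepsilon k$, and $w=0$ elsewhere. Then $(\tilde u-z)w\le-w^2$, so this set is null. ∎

**Proposition 5.3.** *If $T_0$ is large enough, then $|p|+|q|\le Ct^{-\alpha}$ on $(T_0,T)\times\Omega$ for every admissible triple.*

*Proof.* Put $\psi(t)=t^{-\alpha}$ and $\mathcal L=\mathcal D^*-\lambda_1\Delta+\beta I+u$. The constants in this proof do not depend on $T_0$. We have $I\le C\psi$ and

$$
\mathcal L\psi\ge\mathcal D^*\psi=\int_t^\infty k\big(\min(t',T)-t\big)\,|\psi'(t')|\,dt'\ge(1-2^{-\alpha})k\psi\ge c_0\psi^2 . \tag{12}
$$

Since $\psi$ decreases, $G_{s_1}^*$ and $K_b^*$ with $b>0$ preserve bounds of the forms $C\psi$ and $C\psi^2$.

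Let $M=\|p/\psi\|_{L^\infty}$. Then $|q|\le C(1+M)\psi$, so it suffices to bound $M$. We may assume $M\ge1$.

Let $d$ be either $M\psi-p$ or $M\psi+p$, so that $0\le d\le2M\psi$. Solve the second equation of (11) for $q$ and insert the result in the first. For the corresponding sign we have $\pm p=M\psi-d\ge-d$, and Lemma 2.2 gives

$$
\mathcal Ld\ge M\mathcal L\psi-C_2\psi^2-C_2\psi\,G_{s_1}^*d . \tag{13}
$$

In particular, $\mathcal Ld\ge-CM\psi^2$. Choose a constant $b\ge1+\beta I+u$. Then $(\mathcal D^*-\lambda_1\Delta+b)d\ge d-CM\psi^2$, and hence

$$
K_b^*d\le d+CM\psi^2 .
$$

Let $\varepsilon>0$. In the integral (3) for $G^*_{s_1}d$, the values of $\xi$ outside a suitable compact subinterval of $(0,\infty)$ contribute at most $\varepsilon M\psi$. On that interval, the kernel of $e^{-\xi A_{s_1}}$ is at most a constant times that of $e^{-b\xi}P_\xi$. Therefore

$$
G_{s_1}^*d\le\varepsilon M\psi+C_\varepsilon(d+M\psi^2).
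$$

Choose $\varepsilon$, and then $T_0$, so that $C_2(\varepsilon+C_\varepsilon T_0^{-\alpha})\le c_0/4$. Put $C_3=C_2C_\varepsilon$. If $M\ge4C_2/c_0$, then (12) and (13) give

$$
(\mathcal L+C_3\psi)d\ge\frac M2\mathcal L\psi\ge\gamma M(\mathcal L+C_3\psi)\psi,\qquad\gamma=\frac{c_0}{2(c_0+C_3)} .
$$

By comparison, $d\ge\gamma M\psi$. This holds for both choices of $d$, so $|p|\le(1-\gamma)M\psi$, contrary to the definition of $M$. Hence $M\le\max(1,4C_2/c_0)$. ∎

We fix such a $T_0$ from now on. Every $\varepsilon$-extremal with $\varepsilon\le1$ then satisfies

$$
u\le Ck\quad\text{on }Q_T. \tag{14}
$$

## 6. The limit optimality system

Fix a large constant $C_4$. Let $\mathcal X$ be the set of continuous pairs $(m,p)$ on $(0,\infty)$ with $0\le m\le s_*$ and $|p|\le C_4k_0$ that solve

$$
m=\mathcal I_+\big[k_0(m_0-\zeta(m))-um\big],\qquad 
p=\mathcal I_-\big[k_0^2h(m)-(k_0\zeta'(m)+u)p\big],\qquad u=\frac{mp^+}\theta . \tag{15}
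$$

By (4), each root $\sigma$ of (1) gives the element $(\sigma,\theta v(\sigma)k_0/\sigma)$.

**Proposition 6.1.** *Let $(u_n,S_n,I_n)$ be $\varepsilon_n$-extremals on $Q_{T_n}$. Suppose that $\varepsilon_n\to0$, $t_n\to\infty$ and $T_n/t_n\to\infty$. Put $\delta_n=\kappa t_n^{-\alpha}$ and $f^\sharp(\tau)=f(t_n\tau)/\delta_n$. Then, along a subsequence and for some $(m,p)\in\mathcal X$,*

$$
S_n(t_n\,\cdot)\to m,\qquad I_n^\sharp\to k_0j_m,\qquad u_n^\sharp\to mp^+/\theta
$$

*in $L^\infty(E\times\Omega)$ for every compact $E\subset(0,\infty)$.*

*Proof.* All limits are taken in this sense. Note that $k^\sharp\to k_0$ and

$$
(l*f)(t_n\tau)=l_0\delta_nf^\sharp(\tau)+\mathcal I_+f^\sharp(\tau).
$$

*Step 1: the slow variables.* We have $S_n=K_0f_n$ and $p_n=K_0^*g_n$, where

$$
f_n=kS_0-\beta S_nI_n-u_nS_n,\qquad g_n=\beta I_n(q_n-p_n)-u_np_n .
$$

Extend $g_n$ by zero beyond $T_n$. By Corollary 4.3, Proposition 5.3 and (14), $|f_n|\le Ck$ and $|g_n|\le Ct^{-2\alpha}$. Then (2), (6) and the backward version of (6) give

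$$
S_n(t_n\,\cdot)=\mathcal I_+\bar f_n^{\,\sharp}+o(1),\qquad p_n^\sharp=\mathcal I_-\big(\bar g_n^{\,\sharp}/\delta_n\big)+o(1).
$$

The two integrands are bounded by $Ck_0$ and $Ck_0^2$. By the Arzelà–Ascoli theorem, along a subsequence $S_n(t_n\cdot)\to m$ and $p_n^\sharp\to p$. The limits are continuous and independent of $x$. Theorem 4.2 gives $m\le s_*$, and Proposition 5.3 gives $|p|\le C_4k_0$. By Definition 5.1, $u_n^\sharp\to mp^+/\theta$.

*Step 2: a quasi-static limit.* Suppose that $|F_n|\le Ck$ and $F_n^\sharp\to F\in C((0,\infty);L^\infty(\Omega))$. We claim that $|G_0F_n|\le Ck$ and $(G_0F_n)^\sharp\to A_0^{-1}F$.

The bound follows from (2) and (6). By (3), $G_0$ is convolution with an operator-valued measure of total mass $A_0^{-1}$, whose norm is dominated by $C\rho_a$. After rescaling, delays at most $L$ contribute

$$
A_0^{-1}F+O\big(\rho_a((L,\infty))\big)+o(1).
$$

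Before rescaling, longer delays contribute at most

$$
C\big[\rho_a*k(t)-k(t)\rho_a([0,L])\big]=Ck(t)\big[\rho_a((L,\infty))+o(1)\big],
$$

by (2). Letting $L\to\infty$ proves the claim. The same holds for $G_0^*$, where the bound on long delays follows from the monotonicity of $k$.

*Step 3: the fast variables.* Iterate the identity $I_n=G_0(kI_0+\beta S_nI_n)$ a fixed number $i$ of times. The remainder lies between $0$ and $C(G_0\beta S_n)^ik$. By Step 2, this bound converges after rescaling to $Ck_0(mA_0^{-1}\beta)^i1$. That tends to zero as $i\to\infty$, because $m\le s_*<s_c$. Applying Step 2 to the other terms gives $I_n^\sharp\to k_0j_m$.

The same argument, applied to $q_n=G_0^*(I_n-\beta S_np_n+\beta S_nq_n)$, gives

$$
q_n^\sharp\to q=A_m^{-1}(k_0j_m-\beta mp).
$$

Since $A_s$ is symmetric and $\partial_sj_s=A_s^{-1}(\beta j_s)$, we have

$$
\overline{\beta j_m(q-p)}=k_0h(m)-\zeta'(m)p .
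$$

Dominated convergence in Step 1 now gives (15). ∎

**Theorem 6.2.** *There is $c>0$ such that every $(m,p)\in\mathcal X$ satisfies $p\ge ck_0$ and $\sigma_-\le m\le\sigma_+$. If (1) has a single root $\sigma$, then $m\equiv\sigma$ and $u=v(\sigma)k_0$.*

*Proof.* By equicontinuity and dominated convergence, $\mathcal X$ is compact for locally uniform convergence. It is invariant under the scaling

$$
(m,p)\mapsto\big(m(\varrho\,\cdot),\ \varrho^\alpha p(\varrho\,\cdot)\big),\qquad\varrho>0 .
$$

So each extreme value of $m$ or of $p/k_0$, over all elements and all times, is attained by some element at $\tau=1$.

The nonlinearities in (15) are locally Lipschitz. Bootstrapping shows that $m$ and $p$ are locally Hölder continuous with every exponent below $1$. Hence

$$
D_+m=k_0(m_0-\zeta(m))-um,\qquad D_-p=k_0^2h(m)-(k_0\zeta'(m)+u)p . \tag{16}
$$

*Positivity.* Let $c$ be the minimum of $p/k_0$, attained at $\tau=1$. By (4), $D_-p(1)\le c\,\omega_\alpha k_0(1)^2$. If $c\le0$, this contradicts (16), because $h>0$. Thus $c>0$.

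It follows that $u=mp/\theta$. The nonlinearities are now smooth, and further bootstrapping shows that $m$ and $p$ are smooth. Also $m>0$: at a zero of $m$ we would have $D_+m\le0$, whereas (16) gives $D_+m=k_0m_0$.

*The maximum of $m$.* Let $s=m(1)$ be the largest value of $m$, and put $y=s-m\ge0$ on $(0,\infty)$. By (4) and (16), the function $w=um=m^2p/\theta$ satisfies

$$
w=s\,v(s)k_0+k_0\big(\zeta(s)-\zeta(m)\big)+D_+y . \tag{17}
$$

Since $D_+y(1)\le0$, we obtain

$$
0<u(1)\le v(s)k_0(1),\qquad0<p(1)\le\frac{\theta v(s)}{s}k_0(1). \tag{18}
$$

Now apply $D_-$ to (17) at $\tau=1$. The second term on the right is nonnegative and vanishes at $1$, so its contribution is nonpositive. The contribution of the third is nonpositive by Lemma 2.3. By (4),

$$
D_-w(1)\le\omega_\alpha s\,v(s)k_0(1)^2 .
$$

Because $p>0$, the function $p-\theta w/s^2=p(1-m^2/s^2)$ is also nonnegative and vanishes at $1$. Therefore

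$$
D_-p(1)\le\frac{\theta}{s^2}D_-w(1)\le\omega_\alpha\frac{\theta v(s)}sk_0(1)^2 . \tag{19}
$$

Insert (18) and (19) in the second equation of (16) at $\tau=1$. This gives

$$
h(s)\le\frac{\theta v(s)}s\big(\omega_\alpha+\zeta'(s)+v(s)\big).
$$

Thus $H(s)\le0$, and so $s\le\sigma_+$.

*The minimum of $m$.* Let $s=m(1)\in(0,s_*]$ be the smallest value. Now $y\le0$, so the upper bounds in (18) and (19) become lower bounds. Since $v(s)\ge0$, the bounds for $u(1)$ and $p(1)$ can again be multiplied. We get $H(s)\ge0$, and so $s\ge\sigma_-$.

If $\sigma_-=\sigma_+=\sigma$, then $m\equiv\sigma$, and (17) gives $u=v(\sigma)k_0$. ∎

## 7. Characterization of the optimal control

**Theorem 7.1.** *Let $\alpha\in(0,1)$ and $\theta>0$, and consider (5) with the ABC or the Caputo derivative. There are $c,C>0$ such that, for every $\delta>0$, there is $L$ with the following property. On any $Q_T$, every optimal triple, and more generally every $L^{-1}$-extremal, satisfies*

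$$
ck\le u\le Ck,\qquad|u-\bar u|\le\delta k,\qquad\sigma_--\delta\le S\le\sigma_++\delta
$$

*on $[L,T/L]\times\Omega$. If (1) has a single root $\sigma$, as in the cases of Proposition 3.2, then on the same set*

$$
\Big|\frac{u}{k}-v(\sigma)\Big|+|S-\sigma|+\Big|\frac Ik-j_\sigma\Big|\le\delta . \tag{20}
$$

*Proof.* Optimal triples are $0$-extremals by Theorem 5.2. The bound $u\le Ck$ is (14). By Theorem 6.2, we can choose $c>0$ such that $mp/\theta\ge2ck_0$ throughout $\mathcal X$.

Suppose that no $L$ works. Then there are $\frac1n$-extremals on $Q_{T_n}$, and times $t_n\in[n,T_n/n]$, such that one of the inequalities fails on a subset of $[t_n,2t_n]\times\Omega$ of positive measure. Apply Proposition 6.1 with $E=[1,2]$. The limit of the controls is independent of $x$. By Theorem 6.2, the limit satisfies each of the inequalities in question with a strict margin. This is a contradiction. ∎

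The next result does not need the infimum $V(T)$ to be attained.

**Corollary 7.2.** *Suppose that (1) has a single root $\sigma$. For every $\delta>0$ there are $L,\eta>0$ such that, if $L\le t\le T/L$, every admissible triple with $J_T\le V(T)+\eta\,t^{1-2\alpha}$ satisfies*

$$
\frac1{t|\Omega|}\int_t^{2t}\!\!\int_\Omega\Big|\frac uk-v(\sigma)\Big|\le\delta .
$$

*Proof.* Let $L'\ge1$ be given by Theorem 7.1 for $\delta/2$, and put $L=2L'$. Theorem 5.2 gives a $1/L'$-extremal with

$$
\frac1t\int_t^{2t}\!\!\int_\Omega\frac{|u-\tilde u|}k\le\frac{L'\eta\,t^{1-2\alpha}}{2\theta\,t\,k(2t)^2}\le CL'\eta .
$$

Apply (20) to $\tilde u$ and take $\eta$ small. ∎

**Remark 7.3.** The functional of [1] also contains $\|I(T)\|_{L^2(\Omega)}^2$, which we read as an essential upper limit at $T$. By Corollary 4.3 this term is at most $CT^{-2\alpha}$ for every admissible triple. That is at most $\eta t^{1-2\alpha}$ when $C/\eta\le t\le T$. So Corollary 7.2, with a larger $L$, also applies to minimizers of the functional with the terminal term.

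**Corollary 7.4.** *Suppose that admissible triples exist for every $T$, as in Proposition 4.1. Then, as $T\to\infty$,*

$$
V(T)\asymp\begin{cases}T^{1-2\alpha},&\alpha<1/2,\\ \ln T,&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases}
$$

*If $\alpha=1/2$ and (1) has a single root $\sigma$, then*

$$
V(T)\sim\frac{\kappa^2}{\pi}\Big(\|j_\sigma\|_{L^2(\Omega)}^2+\theta|\Omega|\,v(\sigma)^2\Big)\ln T .
$$

*Proof.* For the upper bound, extend a triple on $Q_{T_0}$ with $u=0$, and use Corollary 4.3. For the lower bound, put $b=\|r\|_\infty$. Then $(\mathcal D+b)\bar I\ge k\overline{I_0}$, so $\bar I\ge\overline{I_0}\,\rho_b*k\ge ck$ for $t\ge1$.

Now let $\alpha=1/2$, so that $k^2\sim\kappa^2/(\pi t)$. Given $\delta$, take $L$ from Theorem 7.1, and an $L^{-1}$-extremal of cost at most $V(T)+1$. By (14) and Corollary 4.3, times outside $[L,T/L]$ contribute $O(1+\ln L)$ to its cost. On $[L,T/L]$ we use (20). Let $T\to\infty$, and then $\delta\to0$. ∎

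## 8. Numerical results

Computing the turnpike requires only the scalar equation (1). Take the constant data $\beta=2$, $r=1$, $S_0=0.9$, $I_0=0.1$ and $\theta=1$. With $y=1-2s$,

$$
\zeta'=\frac{0.2}{y^2},\qquad h=\frac{0.02}{y^3},\qquad v=\frac{0.9}s-1-\frac{0.2}y .
$$

Here $s_c=0.5$ and $s_*\approx0.415$. The following values hold for both derivatives.

| $\alpha$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $\omega_\alpha$ | 0.599 | 1 | 2.622 | 8.292 |
| $\sigma$ | 0.404 | 0.405 | 0.406 | 0.409 |
| $v(\sigma)$ | 0.184 | 0.175 | 0.146 | 0.095 |

The dependence on $\alpha$ has a simple reading. Since $sv'=-(1+\zeta'+v)$, equation (1) with $\omega_\alpha=1$ is the stationarity condition for $\overline{j_s^2}+\theta v(s)^2$. This is the normalized running cost of holding the susceptibles at level $s$. Thus $\omega_\alpha-1$ acts like the discount rate in the modified golden rule of optimal growth [8]. It is positive for $\alpha>1/2$ and negative for $\alpha<1/2$, although the cost itself is undiscounted.

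## 9. Conclusion

For the closed fractional SIR model with diffusion, we determined the behavior of optimal vaccination away from the two ends of a long horizon. The optimal rate is asymptotically uniform in space and comparable to the memory kernel. When (1) has a single root, it is asymptotically an explicit multiple of that kernel. For constant rates in a convex planar habitat, the multiple decreases as the order increases. The optimal cost stays bounded exactly when $\alpha>1/2$.

The proof uses compactness and gives no rate of convergence. It does not describe the initial and terminal phases, or decide between several roots of (1). It also does not cover models with births and deaths.
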